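# An Area Law for Seeds and Critical Periods in Exact Diffusion Sampling of Finite-Variance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, the probability flow ODE of a diffusion model can be solved. The sample is a linear filter of the seed, and each feature is settled during a critical period. We prove dimension-free versions of both statements for every data distribution of finite variance, assuming exact scores and exact integration.

Let $A$ be the mean Jacobian of the denoiser, integrated over all noise scales. The best linear approximation of the noise-to-sample map equals $A^{1/2}KA^{1/2}$, where $K$ is a contraction whose symmetric part is at least $I/2$. The flow attains at least half of the largest mean inner product between seed and sample that any coupling can achieve. For every square-integrable feature, the effect of a noise kick of fixed relative size is bounded above and below by the feature's Bayes estimation error at nearby noise scales.

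As an application, we show that three relative errors of the moment-matched Gaussian model agree up to the square root of a logarithm: its integrated denoiser error, its error in predicting the sample, and its Wasserstein distance from the data. No constant depends on the dimension or on the distribution.

## 1 Introduction

A deterministic diffusion sampler turns a Gaussian seed into a sample by integrating the probability flow ODE (Song et al., 2021; Karras et al., 2022). Wang and Vastola (2024) asked at what stage the features of the sample are settled, and what in the seed selects them. They answered both questions for Gaussian data with covariance $\Sigma$. There the seed is filtered by $\Sigma^{1/2}$, and a direction of variance $\lambda$ is settled near the noise scale $\sigma=\sqrt\lambda$. They also found that trained image models follow this picture far outside the range $\sigma^2\gg\operatorname{tr}\Sigma$ covered by their expansion of the score.

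Which parts of the picture need Gaussian data? For the reverse SDE, the timing of features is a question of Bayesian estimation, because the law of the output given the current state is the posterior. The ODE shares only its marginals with the SDE, so this argument does not apply to it. Grönwall's inequality does apply, but its constants grow exponentially with the Lipschitz constant of the score, which can be enormous for multimodal data.

We show that Bayesian estimation governs the ODE as well. After the Gaussian variances are replaced by the denoising errors of the actual data, both answers hold up to universal constants.

### 1.1 Main contributions

All results concern the exact flow of a distribution with finite variance.

- We determine the linear part of the noise-to-sample map in every direction, up to a factor of two. (Sec. 3.1)
- We show that no coupling achieves more than twice the flow's mean inner product between seed and sample. (Sec. 3.2)
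- We characterize the critical period of every square-integrable feature by its Bayes error. (Sec. 4.1)
- We extend the Gaussian predictions for mean perturbation effects and for trajectory geometry. (Sec. 4.2)
- We characterize when the Gaussian model predicts the sample, uniformly in the dimension and the spectrum. (Sec. 5)

All proofs are in Appendix A.

## 2 Mathematical formulation

### 2.1 The probability flow

Let $X\sim\mu$ take values in $\mathbb R^d$, with mean $b$ and finite covariance $\Sigma$. Write $X_\sigma=X+\sigma N$, where $N$ is an independent standard Gaussian, and let $p_\sigma$ be its density. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. The optimal denoiser and its Jacobian are

$$D(x,\sigma)=\mathbb E[X\mid X_\sigma=x],\qquad \Gamma(x,\sigma)=\nabla_xD(x,\sigma)=\frac{\operatorname{Cov}(X\mid X_\sigma=x)}{\sigma^2}\succeq0 .$$

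The probability flow ODE is

$$\frac{dx_\sigma}{d\sigma}=e_\sigma:=\frac{x_\sigma-D(x_\sigma,\sigma)}{\sigma}=-\sigma\nabla\log p_\sigma(x_\sigma).\tag{1}$$

We study its random solution with $x_\sigma\sim p_\sigma$. Along this solution we abbreviate $D_\sigma=D(x_\sigma,\sigma)$ and $\Gamma_\sigma=\Gamma(x_\sigma,\sigma)$. The *sample* and the *seed* are

$$x_0=\lim_{\sigma\to0}x_\sigma\sim\mu,\qquad z=\lim_{\sigma\to\infty}x_\sigma/\sigma\sim\mathcal N(0,I).$$

Both limits exist almost surely and in $L^2$ (Appendix A.1). We write $x_0=f_\sigma(x_\sigma)$ for the result of running the flow down from scale $\sigma$.

### 2.2 Denoising error and its area

Let $M(\sigma)=\mathbb E\operatorname{Cov}(X\mid X_\sigma)$ be the error matrix of the optimal denoiser. Our central object is the *area matrix*

$$A=\int_0^\infty\frac{M(\sigma)}{\sigma^2}\,d\sigma=\int_0^\infty\mathbb E\,\Gamma_\sigma\,d\sigma .\tag{2}$$

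It is the area under the denoising error plotted against $1/\sigma$, and it depends only on the marginals $p_\sigma$.

### 2.3 Two reference models

**Gaussian model.** For $\mathcal N(b,\Sigma)$, the denoiser is

$$D_G(x,\sigma)=b+\Gamma_G(\sigma)(x-b),\qquad \Gamma_G(\sigma)=\Sigma(\Sigma+\sigma^2I)^{-1}.$$

The sample is $b+\Sigma^{1/2}z$, and the area matrix is $\frac\pi2\Sigma^{1/2}$. For general data, $D_G$ is the best affine denoiser. Hence $M(\sigma)\preceq\sigma^2\Gamma_G(\sigma)$ and $A\preceq\frac\pi2\Sigma^{1/2}$.

**Delta mixture.** For the uniform distribution on the standard basis of $\mathbb R^d$, the sample is the basis vector at the largest coordinate of $z$ (Appendix A.3). This example shows that the upper bounds in Sec. 3 are sharp.

## 3 The linear part of the noise-to-sample map

### 3.1 The area law

The best affine predictor of the sample from the seed is $b+Lz$, where $L=\mathbb E[x_0z^\top]$.

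**Theorem 1.** *For every $\mu$ of finite variance and all $u,v\in\mathbb R^d$,*

$$v^\top Lv\ \ge\ \tfrac12\,v^\top Av,\qquad |u^\top Lv|\ \le\ \sqrt{u^\top Au}\,\sqrt{v^\top Av}.$$

*Equivalently, $L=A^{1/2}KA^{1/2}$ for a matrix $K$ with $\|K\|_{\rm op}\le1$ and $(K+K^\top)/2\succeq I/2$. The variance explained by the linear filter therefore satisfies*

$$\tfrac14\operatorname{tr}A^2\le\mathbb E|Lz|^2\le\operatorname{tr}A^2 .$$

The Gaussian model has $K=\frac2\pi I$. Every other distribution obeys the same formula, with $K$ confined to a fixed set of well-conditioned matrices.

The lower bound follows from an exact identity,

$$v^\top Lv=\frac12\int_0^\infty\frac{v^\top M(\sigma)v+\mathbb E\big(v\cdot(x_0-D_\sigma)\big)^2}{\sigma^2}\,d\sigma .\tag{3}$$

The upper bound uses the flow toward increasing noise, which is a contraction after rescaling.

### 3.2 No coupling aligns much better

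Let $W(\mu)=\sup\mathbb E\langle X,Z\rangle$, where the supremum is over all couplings of $\mu$ with a standard Gaussian. It is attained by quadratic optimal transport. Write $I(\cdot\,;\cdot)$ for mutual information.

**Theorem 2.** *For every $\mu$ of finite variance,*

$$\tfrac12\operatorname{tr}A\ \le\ \mathbb E\langle x_0,z\rangle\ \le\ W(\mu)\ \le\ \operatorname{tr}A=\int_0^\infty I(X;X_\sigma)\,d\sigma .$$

*In particular, $\mathbb E\langle x_0,z\rangle\ge W(\mu)/2$. The constant $1$ in the upper bounds on $W(\mu)$ and $|u^\top Lv|$ cannot be decreased.*

### 3.3 Interpreting the area law

**The seed always pulls in its own direction.** If the data vary along $v$, then $v^\top Av>0$, so $v\cdot x_0$ is positively correlated with $v\cdot z$. The Jacobian of the flow is a product of positive matrices that need not commute, and such products can produce large rotations. Theorem 1 shows that these rotations never cancel the alignment on average.

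**Variance is replaced by a decoding scale.** Suppose that a direction of variance $\lambda$ is unreadable above the scale $\sigma_*$ and fully readable below it. Its area is then $\lambda/\sigma_*$, so its correlation with the seed is of order $\sqrt\lambda/\sigma_*$. For Gaussian data, $\sigma_*\approx\sqrt\lambda$. The linear imprint is weak when the direction can be decoded at much higher noise.

## 4 Critical periods of arbitrary features

### 4.1 The flow commits when the posterior does

A *feature* is a scalar or vector function $g\in L^2(\mu)$, such as a pixel, a class label or a network embedding. It need not be continuous. Its posterior estimate and Bayes error are

$$\hat g(x,\sigma)=\mathbb E[g(X)\mid X_\sigma=x],\qquad m_g(\sigma)=\mathbb E|g(X)-\hat g(X_\sigma,\sigma)|^2 .$$

To test whether the sampler has committed to a feature, we use a *kick experiment*. Fix $\varepsilon\in(0,1]$. Stop the trajectory at scale $\sqrt{1-\varepsilon}\,\sigma$, add fresh noise, and restart it from scale $\sigma$. The new sample is

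$$x_0'=f_\sigma\big(x_{\sqrt{1-\varepsilon}\,\sigma}+\sqrt\varepsilon\,\sigma N\big).$$

**Theorem 3.** *Let $\mu$ have finite variance, and let $g\in L^2(\mu)$, $\sigma>0$ and $\varepsilon\in(0,1]$. Put $\sigma_+=\sqrt{1+\varepsilon}\,\sigma$ and $C_\varepsilon=3+\frac12\sqrt{\log(2/\varepsilon)}$. Then*

$$\mathbb E|g(x_0)-\hat g(x_\sigma,\sigma)|^2\ \le\ C_\varepsilon^2\,m_g(\sigma_+),\tag{4}$$

$$\frac{\varepsilon}{C_\varepsilon^2}\,m_g(\sigma)\ \le\ \mathbb E|g(x_0)-g(x_0')|^2\ \le\ 4C_\varepsilon^2\,m_g(\sigma_+).\tag{5}$$

For $\varepsilon=1/2$, the effect of the kick lies between $m_g(\sigma)/26$ and $52\,m_g(1.23\sigma)$. A feature that the posterior has determined survives the kick, and an undetermined feature responds to it. The upper bounds grow only logarithmically as the window narrows, so they remain useful near sharp transitions.

**Class labels.** Let $g$ be a one-hot label, and let $\operatorname{err}(\sigma)$ be the Bayes classification error. Then $m_g\le2\operatorname{err}$. If the most probable label differs from $g(x_0)$, the squared error in (4) is at least $1/2$. Since $C_1^2<12$,

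$$\mathbb P\big(\text{the label of }x_0\text{ differs from the most probable label at }x_\sigma\big)\le48\operatorname{err}(\sqrt2\,\sigma).$$

**Order of emergence.** For $g(x)=v\cdot x$ with $|v|=1$, we have $m_g(\sigma)\le\sigma^2$. A direction of variance $\lambda$ is therefore settled once $\sigma\ll\sqrt\lambda$. The Gaussian critical period is a deadline for every distribution, and non-Gaussian structure can only bring it forward.

### 4.2 Perturbations and trajectory geometry

For a unit vector $v$, define the mean response to a push along $v$, and the partial area, by

$$R_v(\sigma)=\frac{d}{d\eta}\Big|_{\eta=0}\mathbb E\,[v\cdot f_\sigma(x_\sigma+\eta v)],\qquad A_v(\sigma)=\int_0^\sigma v^\top\mathbb E\Gamma_\tau v\,d\tau .$$

**Proposition 4.** *For every $\mu$ of finite variance and every $\sigma>0$,*

$$\frac{A_v(\sigma)}{2\sigma}\le R_v(\sigma)\le\frac{19A_v(3\sigma)}{\sigma},\tag{6}$$

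$$\mathbb E|x_0-D_\sigma|^2\le\operatorname{tr}M(\sigma),\qquad \mathbb E|x_\sigma-x_0-\sigma z|^2\le\sigma\operatorname{tr}A.\tag{7}$$

By (6), the mean effect of a push is governed by the average denoiser Jacobian over the remaining scales. The first bound in (7) says that the denoiser predicts the endpoint of the ODE at least as well as it predicts that of the SDE.

The second bound in (7) extends the rotation formula of Wang and Vastola. The rescaled state $x_\sigma/\sqrt{1+\sigma^2}$ stays within mean squared distance $\frac\pi4\operatorname{tr}\Sigma^{1/2}$ of the planar arc $(x_0+\sigma z)/\sqrt{1+\sigma^2}$.

## 5 Application: When the Gaussian model predicts the sample

Assume $\operatorname{tr}\Sigma>0$. We compare three relative errors of the Gaussian model, for its denoiser, its distribution and its predicted sample:

$$\eta^2=\frac{2}{\operatorname{tr}\Sigma}\int_0^\infty\mathbb E\big|\Gamma_G(\sigma)^{1/2}(D-D_G)(X_\sigma,\sigma)\big|^2\,\frac{d\sigma}\sigma,$$

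$$w^2=\frac{W_2^2(\mu,\mathcal N(b,\Sigma))}{\operatorname{tr}\Sigma},\qquad \delta^2=\frac{\mathbb E|x_0-b-\Sigma^{1/2}z|^2}{\operatorname{tr}\Sigma}.$$

**Theorem 5.** *Let $\mu$ have finite, nonzero variance.*

*(a) Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$, and let $a=v^\top Av/(\frac\pi2\sqrt\lambda)\in[0,1]$. The correlation $\rho$ along $v$ between the sample and its Gaussian prediction satisfies*

$$\cos\Big(\frac\pi2\sqrt{1-a}\Big)\le\rho\le\frac\pi2\,a .$$

*(b) We have $\eta\le1$ and*

$$\frac\eta4\ \le\ w\ \le\ \delta\ \le\ \eta\Big(1+\sqrt{\log(2/\eta)}\Big),$$

*where the right side is $0$ if $\eta=0$.*

No sampler with output law $\mu$ can match the Gaussian prediction with relative error below $w$. The probability flow matches it with error $O(w\sqrt{\log(2/w)})$. The dimension and the condition number of $\Sigma$ do not enter, which matters for the ill-conditioned spectra of images.

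## 6 Related work

**Gaussian structure.** The questions studied here, and their Gaussian answers, are due to Wang and Vastola (2024). Wang, Zavatone-Veth and Pehlevan (2026) analyze the consistency of the sampling map for linear denoisers. Theis et al. (2022) compare flow decoding with stochastic decoding for Gaussian data and at small noise. To our knowledge, Theorems 1 and 3 are the first two-sided laws of their kind for arbitrary data.

**Critical windows.** Li and Chen (2024), Biroli et al. (2024) and Sclocchi et al. (2025) locate feature emergence through the posterior or the stochastic reverse process. Chen et al. (2026) measure how accessible semantic features are along deterministic trajectories. Theorem 3 transfers posterior error estimates to the deterministic flow.

**Transport.** The flow is the heat flow construction of Kim and Milman (2012). It is not an optimal transport in general (Lavenant and Santambrogio, 2022). Chewi, Eichinger and Pooladian (2026) prove that it is Lipschitz stable in $W_2$, up to a logarithm, when one target is sufficiently regular. Theorem 5(b) is a bound of that type for the moment-matched Gaussian, with absolute constants.

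We borrow three techniques. Bounding a coupling by the length of a flow goes back to Otto and Villani (2000). Contraction estimates and Bochner's formula along the heat flow are used by Klartag and Putterman (2023). Integrated deviations of posterior covariances appear in Eldan, Mikulincer and Zhai (2020).

**Majorizing measures.** The comparison of $W(\mu)$ with an information integral, up to constants, is a form of the Fernique–Talagrand theorem and is not new. Liu (2025) gives a rate–distortion version. Zadik (2026) writes Gaussian width as the area under an estimation error curve, and (3) is an analogue of that identity for the flow. Theorem 2 adds that the probability flow itself realizes the lower bound, with explicit constants.

## 7 Discussion

**Reading the sampler from its loss.** The matrix $M(\sigma)$ is the residual covariance at the optimum of the denoising objective. The area law thus predicts the linear part of the sampler without generating any trajectory.

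**Measuring critical periods.** The error of any predictor of $g$ from noisy data is an upper bound on $m_g$. By Theorem 3, it also certifies when the exact flow has committed to $g$.

## 8 Limitations and future work

**Learned scores.** We do not treat score error, guidance or discretization.

**Constants and logarithms.** The best lower constant in Theorem 1 lies in $[1/2,2/\pi]$, and we have not determined it. We could not remove the logarithm in Theorem 5(b). We also do not know whether (4) holds with $\sigma_+=\sigma$ and an absolute constant.

## A Detailed derivations

### A.1 Standard facts

**The flow.** The denoiser is smooth for $\sigma>0$. The posterior reweights $\mu$ by a decreasing function of $|X-x|$, so $|D(x,\sigma)-x|\le\mathbb E|X-x|$. Hence (1) has a global smooth flow on $(0,\infty)$. This flow carries $p_\sigma$ to $p_\tau$, because these densities solve its continuity equation (Ambrosio et al., 2008, Prop. 8.1.8).

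The velocity $e_\sigma$ has the law of $\mathbb E[N\mid X_\sigma]$, so $\|v\cdot e_\sigma\|\le|v|$. Also

$$\frac d{d\sigma}\frac{x_\sigma}\sigma=-\frac{D_\sigma}{\sigma^2},\qquad\|D_\sigma\|\le\|X\|.\tag{8}$$

These bounds give the limits $x_0$ and $z$, together with $\|v\cdot(x_\sigma-x_0)\|\le\sigma|v|$.

**Integration by parts.** If $F$ is $C^1$ and $F,\nabla F\in L^2(p_\sigma)$, then

$$\mathbb E[F(x_\sigma)e_\sigma^\top]=\sigma\,\mathbb E\nabla F(x_\sigma).\tag{9}$$

The first two derivatives of $\log p_\sigma$ are polynomials in conditional moments of $N$, so they have all moments under $p_\sigma$.

**Information and estimation** (Guo et al., 2005; Payaró and Palomar, 2009). For $S\in[0,\infty)^d$, let $Y_i=\sqrt{S_i}X_i+N_i$ and $P=\operatorname{Cov}(X\mid Y)$. Both $I(X;Y)$ and $\mathbb EP$ are continuous in $S$ and are $C^1$ on the open orthant, with

$$\partial_{S_i}I(X;Y)=\tfrac12\mathbb EP_{ii},\qquad\partial_{S_j}\mathbb EP_{ii}=-\mathbb EP_{ij}^2 .\tag{10}$$

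The first formula extends to the boundary by continuity.

**Evolution variational inequality** (Ambrosio et al., 2008, Ch. 11). Let $U$ be a nonnegative quadratic form, possibly zero. Let $\rho_r$ be the law of $dY=-\nabla U(Y)\,dr+\sqrt2\,dB_r$, started with finite variance, and put $\mathcal F(\rho)=\int\rho\log\rho+\int U\rho$. For every $\nu$ with finite variance and finite $\mathcal F(\nu)$,

$$W_2^2(\rho_{r_2},\nu)-W_2^2(\rho_{r_1},\nu)\le2\int_{r_1}^{r_2}\big(\mathcal F(\nu)-\mathcal F(\rho_r)\big)dr,\qquad 0\le r_1\le r_2.\tag{11}$$

### A.2 Proof of the area law (Theorem 1)

**Lower bound.** Fix a unit vector $v$ and put

$$\xi=v\cdot x_0,\qquad m(\sigma)=v^\top M(\sigma)v,\qquad h(\sigma)=\mathbb E(\xi-v\cdot D_\sigma)^2 .$$

The marginals alone give $\mathbb E(v\cdot D_\sigma)^2=\mathbb E\xi^2-m(\sigma)$. Expanding $h$, we obtain

$$\mathbb E[\xi(\xi-v\cdot D_\sigma)]=\tfrac12\big(m(\sigma)+h(\sigma)\big).\tag{12}$$

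Let $\varphi(\sigma)=\mathbb E[\xi\,v\cdot(x_\sigma-x_0)]/\sigma$. By (8) and (12), $\varphi'=(m+h)/(2\sigma^2)$. Since $\mathbb E(v\cdot x_\sigma)^2=\mathbb E\xi^2+\sigma^2$, we also have

$$2\sigma\varphi(\sigma)=\sigma^2-\mathbb E\big(v\cdot(x_\sigma-x_0)\big)^2\in[0,\sigma^2].$$

Thus $\varphi(0+)=0$, and

$$\varphi(\sigma)=\frac12\int_0^\sigma\frac{m(\tau)+h(\tau)}{\tau^2}\,d\tau.\tag{13}$$

As $\sigma\to\infty$, $\varphi(\sigma)\to v^\top Lv$. This proves (3) and the lower bound.

**Upper bound.** For $\sigma\le\tau$, define the rescaled Jacobian

$$V(\sigma,\tau)=\frac\sigma\tau\,\frac{\partial x_\tau}{\partial x_\sigma}.$$

By (1), $\partial_\tau V=-\Gamma_\tau V/\tau$ and $V(\sigma,\sigma)=I$. Since $\Gamma_\tau\succeq0$, we have $\|V\|_{\rm op}\le1$.

Fix $R>0$. Applying (9) to $x_R/R$ as a function of $x_\sigma$ gives $\mathbb E[(x_R/R)e_\sigma^\top]=\mathbb EV(\sigma,R)$. Since $x_0=x_R-\int_0^Re_\sigma\,d\sigma$,

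$$\mathbb E\Big[\frac{x_R}Rx_0^\top\Big]=\frac{\mathbb E[XX^\top]}R+\int_0^R\mathbb E\big[I-V(\sigma,R)\big]\,d\sigma.\tag{14}$$

Now fix a trajectory and a scale $\sigma<R$. Put $v_\tau=V(\sigma,\tau)v$ and

$$q_\sigma(u)=\int_\sigma^Ru^\top\Gamma_\tau u\,\frac{d\tau}\tau,\qquad r=\int_\sigma^Rv_\tau^\top\Gamma_\tau v_\tau\,\frac{d\tau}\tau=\frac{|v|^2-|v_R|^2}2 .$$

For every $u$, Cauchy–Schwarz gives

$$|u\cdot(v-v_R)|=\Big|\int_\sigma^Ru^\top\Gamma_\tau v_\tau\,\frac{d\tau}\tau\Big|\le\sqrt{q_\sigma(u)\,r}.$$

On the other hand, $v\cdot(v-v_R)=r+\frac12|v-v_R|^2\ge r$. Taking $u=v$ shows that $r\le q_\sigma(v)$. Hence

$$|u^\top(I-V(\sigma,R))v|\le\sqrt{q_\sigma(u)q_\sigma(v)}.$$

By Fubini's theorem,

$$\int_0^R\mathbb Eq_\sigma(u)\,d\sigma=\int_0^Ru^\top\mathbb E\Gamma_\tau u\,d\tau\le u^\top Au .$$

Apply Cauchy–Schwarz in (14) and let $R\to\infty$. The left side tends to $L^\top$, which proves the upper bound.

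**Factorization.** The upper bound shows that $L$ and $L^\top$ vanish on $\ker A$. Set $K=A^{-1/2}LA^{-1/2}$ on the range of $A$, and $K=I$ on its kernel.

Since $(L+L^\top)/2\succeq A/2\succeq0$, we have $\|L\|_F^2\ge\frac14\operatorname{tr}A^2$. In an eigenbasis of $A$ with eigenvalues $a_i$,

$$\|L\|_F^2=\sum_{i,j}a_ia_jK_{ij}^2\le\sum_{i,j}\frac{a_i^2+a_j^2}2K_{ij}^2\le\operatorname{tr}A^2.\qquad\blacksquare$$

### A.3 Comparison with the best coupling (Theorem 2)

The first inequality is the trace of Theorem 1, and the second holds by definition. By (10), $I(X;X_\sigma)=\int_\sigma^\infty\operatorname{tr}M(\tau)\,\tau^{-3}d\tau$. Integrating in $\sigma$ gives the formula for $\operatorname{tr}A$.

For the third inequality, let $\omega(\sigma)=W(p_\sigma)$, with $\omega(0)=W(\mu)$. This function is Lipschitz, since $W_2(p_\sigma,p_\tau)\le\sqrt d\,|\sigma-\tau|$. Fix a point $\sigma>0$ where it is differentiable, and let $\nu=\mathcal N(0,\sigma^2I)$. For every $\tau$,

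$$W_2^2(p_\tau,\nu)=\mathbb E|X|^2+d\tau^2+d\sigma^2-2\sigma\omega(\tau).$$

Apply (11) with $U=0$ and $r=\tau^2/2$, and differentiate at $\tau=\sigma$. Since $\mathcal F(\nu)-\mathcal F(p_\sigma)=I(X;X_\sigma)$, this gives

$$d-\omega'(\sigma)\le I(X;X_\sigma).$$

Consequently $\omega(0)\le\omega(R)-dR+\operatorname{tr}A$. By Cauchy–Schwarz, $\omega(R)\le\sqrt{d(\mathbb E|X|^2+dR^2)}=dR+o(1)$ as $R\to\infty$. Hence $W(\mu)\le\operatorname{tr}A$.

**Sharpness.** Let $\mu$ be uniform on the standard basis. The flow commutes with coordinate permutations, so the hyperplanes on which two coordinates agree are invariant. The flow therefore preserves the order of the coordinates, and $x_0$ is the basis vector at the largest coordinate of $z$. As $d\to\infty$,

$$\operatorname{tr}L=\mathbb E\max_iz_i\sim\sqrt{2\log d},\qquad\operatorname{tr}A\le\int_0^\infty\min\Big(\log d,\frac1{2\sigma^2}\Big)d\sigma=\sqrt{2\log d}.\qquad\blacksquare$$

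### A.4 Heat averages are nearly constant along trajectories

In this subsection and the next, superscripts denote noise *variances*. Thus $x^t=x_{\sqrt t}$, $p^t=p_{\sqrt t}$, and $X^t=X+B_t$ for an independent Brownian motion $B$.

**Lemma 6.** *Let $G\in L^2(p^T)$ be scalar. Define*

$$F_t(x)=\mathbb E\,G(x+\sqrt{T-t}\,N),\qquad\gamma=\|G(X^T)-F_0(X)\|.$$

*For $0\le t<T$,*

$$\|F_t(x^t)-F_0(x^0)\|\le\Big(1+\frac12\sqrt{\log\frac T{T-t}}\Big)\gamma,\tag{15}$$

$$\gamma^2\le\frac T{T-t}\,\|G(X^T)-F_t(X^t)\|^2.\tag{16}$$

*Proof.* The map $G\mapsto F_t$ is a contraction from $L^2(p^T)$ to $L^2(p^t)$, with $p^0=\mu$. We may therefore assume that $G$ is smooth and compactly supported. Put

$$\alpha(r)=\mathbb E|\nabla F_r(X^r)|^2,\qquad\beta(r)=\mathbb E\|\nabla^2F_r(X^r)\|_F^2 .$$

Both $F_r(X^r)$ and $\nabla F_r(X^r)$ are martingales. Itô's isometry gives $\alpha'=\beta\ge0$ and

$$\|G(X^T)-F_t(X^t)\|^2=\int_t^T\alpha(r)\,dr .$$

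Since $\alpha$ is nondecreasing, (16) follows. We also get

$$\int_0^T(T-r)\beta(r)\,dr=\int_0^T\alpha(r)\,dr-T\alpha(0)\le\gamma^2.\tag{17}$$

Let $\mathcal L_r=\Delta+\nabla\log p^r\cdot\nabla$. We have $\partial_rF_r=-\frac12\Delta F_r$ and $dx^r/dr=-\frac12\nabla\log p^r(x^r)$. Therefore

$$\frac d{dr}F_r(x^r)=-\tfrac12(\mathcal L_rF_r)(x^r).$$

Two integrations by parts give Bochner's formula. Since $-\nabla^2\log p^r=(I-\Gamma)/r\preceq I/r$, it yields

$$\mathbb E_{p^r}(\mathcal L_rF_r)^2=\beta(r)-\mathbb E_{p^r}\big[\nabla F_r^\top(\nabla^2\log p^r)\nabla F_r\big]\le\beta(r)+\frac{\alpha(r)}r .$$

By Minkowski's inequality,

$$\|F_t(x^t)-F_0(x^0)\|\le\frac12\int_0^t\sqrt{\beta(r)}\,dr+\frac12\int_0^T\sqrt{\alpha(r)/r}\,dr .$$

By (17) and Cauchy–Schwarz, the first integral is at most $\gamma\sqrt{\log(T/(T-t))}$. In the second, $\sqrt\alpha$ is nondecreasing and $r^{-1/2}$ is decreasing. Chebyshev's integral inequality bounds it by

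$$\frac1T\int_0^T\sqrt{\alpha(r)}\,dr\int_0^T\frac{dr}{\sqrt r}\le2\gamma .$$

This proves (15). $\blacksquare$

### A.5 Critical periods (Theorem 3)

It suffices to treat scalar $g$ and sum over coordinates. Put $\kappa=1+\frac12\sqrt{\log(2/\varepsilon)}$, so that $C_\varepsilon=\kappa+2$. Write $s=\sigma^2$ and $t=(1-\varepsilon)s$, and let $x'=x^t+\sqrt{\varepsilon s}\,N$ be the kicked state. The pair $(x^t,x')$ has the law of $(X^t,X^s)$.

**Upper bounds.** Use Lemma 6 with $T=\sigma_+^2$ and $G=\hat g(\cdot,\sigma_+)$, and let $m=m_g(\sigma_+)$. Since $F_0(X)=\mathbb E[G(X^T)\mid X]$,

$$m=\|g(X)-F_0(X)\|^2+\gamma^2 .$$

For $r\le s$ we have $T/(T-r)\le2/\varepsilon$. Hence (15) gives

$$\|g(x_0)-F_r(x^r)\|\le(1+\kappa)\sqrt m.\tag{18}$$

Moreover,

$$F_s(X^s)-\hat g(X^s,\sigma)=\mathbb E[G(X^T)-g(X)\mid X^s],$$

which has norm at most $\sqrt m$. This norm depends only on the marginal $p^s$. Adding it to (18) with $r=s$ proves (4).

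Next apply (18) to the original trajectory at $r=t$, and to the restarted trajectory at $r=s$. The difference $F_s(x')-F_t(x^t)$ has the law of an increment of the martingale $F_r(X^r)$, so its norm is at most $\gamma\le\sqrt m$. Therefore

$$\|g(x_0)-g(x_0')\|\le(2\kappa+3)\sqrt m\le2C_\varepsilon\sqrt m .$$

**Lower bound.** Now use Lemma 6 with $T=s$ and $G=g\circ f_\sigma$. Let $J=\mathbb E|g(x_0)-g(x_0')|^2$. Conditioning on the original trajectory gives

$$J=\|g(x_0)-F_t(x^t)\|^2+\|G(x')-F_t(x^t)\|^2 .$$

By (16), $\gamma\le\sqrt{J/\varepsilon}$. By (15), $\|g(x_0)-F_0(x_0)\|\le\sqrt J+\kappa\gamma$. Since $G(X^s)$ is one possible estimator of $g(X)$,

$$\sqrt{m_g(\sigma)}\le\|g(X)-F_0(X)\|+\gamma\le(\kappa+2)\sqrt{J/\varepsilon}.\qquad\blacksquare$$

### A.6 Perturbations and geometry (Proposition 4)

**Mean response.** Shifting the Gaussian noise gives

$$\mathbb E[v\cdot f_\sigma(X_\sigma+\eta v)]=\mathbb E\big[v\cdot f_\sigma(X_\sigma)\,e^{\eta v\cdot N/\sigma-\eta^2/(2\sigma^2)}\big].$$

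Differentiate at $\eta=0$ and condition on $X_\sigma$. In the notation of A.2, equations (12) and (13) give

$$\sigma R_v(\sigma)=\mathbb E[\xi\,v\cdot e_\sigma]=\frac12\int_0^\sigma\frac{m+h}{\tau^2}\,d\tau+\frac{m(\sigma)+h(\sigma)}{2\sigma}.$$

This proves the lower bound in (6).

For the upper bound, (4) with $\varepsilon=1$ and the monotonicity of $m$ give $m(\tau)+h(\tau)\le13\,m(\sqrt2\tau)$. Monotonicity also gives

$$\frac{m(\sqrt2\sigma)}\sigma\le2\sqrt2\,\big(A_v(2\sqrt2\sigma)-A_v(\sqrt2\sigma)\big).$$

Since $\int_0^\sigma m(\sqrt2\tau)\tau^{-2}d\tau=\sqrt2A_v(\sqrt2\sigma)$, we obtain $\sigma R_v(\sigma)\le13\sqrt2\,A_v(2\sqrt2\sigma)\le19A_v(3\sigma)$.

**Endpoint estimate.** For $\rho\le\sigma$, apply (9) to $D_\sigma$ as a function of $x_\rho$. Since $V$ is a contraction,

$$\mathbb E\langle D_\sigma,e_\rho\rangle=\sigma\,\mathbb E\operatorname{tr}\big(\Gamma_\sigma V(\rho,\sigma)\big)\le\sigma\,\mathbb E\operatorname{tr}\Gamma_\sigma=\mathbb E\langle D_\sigma,e_\sigma\rangle .$$

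We have $x_0-D_\sigma=\int_0^\sigma(e_\sigma-e_\rho)\,d\rho$, so $\mathbb E\langle D_\sigma,x_0-D_\sigma\rangle\ge0$. Hence

$$\mathbb E|x_0-D_\sigma|^2\le\mathbb E|x_0|^2-\mathbb E|D_\sigma|^2=\operatorname{tr}M(\sigma).$$

**Rotation formula.** By (8),

$$x_\sigma-x_0-\sigma z=\int_\sigma^\infty(D_\tau-x_0)\,\frac{\sigma\,d\tau}{\tau^2}.$$

The weight is a probability measure. Jensen's inequality and the endpoint estimate complete the proof of (7). $\blacksquare$

### A.7 Accuracy of the Gaussian prediction (Theorem 5)

Translate so that $b=0$. Directions of zero variance decouple from the flow and contribute to none of the errors. We may thus assume $\Sigma=\operatorname{diag}(\lambda_i)$ with all $\lambda_i>0$, and take $v$ to be a coordinate vector.

In the notation of (10), define

$$c_i(S)=\frac1{1/\lambda_i+S_i},\qquad\Delta_i(S)=c_i(S)-\mathbb EP_{ii}\in[0,c_i(S)].$$

When every $S_j$ equals $s=1/\sigma^2$, we write $\Delta_i(s)$. By orthogonality of the conditional mean, $\Delta_i(s)=\mathbb E(D-D_G)_i^2$. Therefore

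$$\eta^2\operatorname{tr}\Sigma=\sum_i\int_0^\infty c_i\Delta_i\,ds=\sum_i\int_0^\infty k_i(t)\frac{dt}t,\qquad k_i(t)=\frac{\lambda_i\Delta_i(1/t)}{\lambda_i+t}.\tag{19}$$

We have $k_i(t)\le\lambda_i^2t/(\lambda_i+t)^2$, which gives $\eta\le1$.

**Step 1: the angle between seed and sample.** Put $\theta=1/\sigma$, and let $y_\theta$ be the $i$th coordinate of $x_\sigma/\sigma$. By (8),

$$\|y_\theta\|^2=1+\lambda_i\theta^2,\qquad\|\partial_\theta y_\theta\|^2=\lambda_i-M_{ii}(1/\theta).$$

The squared radial speed in $L^2$ is $\lambda_i^2\theta^2/(1+\lambda_i\theta^2)$, so the squared tangential speed is $\Delta_i(\theta^2)$. The curve $y_\theta/\|y_\theta\|$ runs along the unit sphere of $L^2$ from $z_i$ to $x_{0,i}/\sqrt{\lambda_i}$. The angle $\psi_i$ between its endpoints is at most its length:

$$\psi_i\le\int_0^\infty\sqrt{\frac{\Delta_i(\theta^2)}{1+\lambda_i\theta^2}}\,d\theta=\frac1{2\sqrt{\lambda_i}}\int_0^\infty\sqrt{k_i(t)}\,\frac{dt}t.\tag{20}$$

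For the direction in part (a),

$$\int_0^\infty\Delta_i(\theta^2)\,d\theta=\frac\pi2\sqrt{\lambda_i}\,(1-a),\qquad\int_0^\infty\frac{d\theta}{1+\lambda_i\theta^2}=\frac\pi{2\sqrt{\lambda_i}}.$$

Cauchy–Schwarz gives $\psi_i\le\frac\pi2\sqrt{1-a}$. Since $\rho=\cos\psi_i$, this is the lower bound in (a). The upper bound is Theorem 1.

**Step 2: the bound on $\delta$.** Fix $\zeta\in(0,1)$. In (20), use Cauchy–Schwarz on $[\zeta\lambda_i,\lambda_i/\zeta]$, and use $k_i(t)\le\min(t,\lambda_i^2/t)$ elsewhere. This gives

$$\sqrt{\lambda_i}\,\psi_i\le\Big(\frac{\log(1/\zeta)}2\int_0^\infty k_i(t)\frac{dt}t\Big)^{1/2}+2\sqrt{\zeta\lambda_i}.$$

A chord is no longer than its arc, so $\delta^2\operatorname{tr}\Sigma\le\sum_i\lambda_i\psi_i^2$. By (19) and Minkowski's inequality,

$$\delta\le\eta\sqrt{\tfrac12\log(1/\zeta)}+2\sqrt\zeta .$$

Take $\zeta=\eta^2/4$, or let $\zeta\to0$ if $\eta=0$. This proves the last inequality in (b). The inequality $w\le\delta$ holds because $(x_0,\Sigma^{1/2}z)$ is a coupling.

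**Step 3: deforming the noise schedule.** It remains to prove $\eta\le4w$. For $\beta\in[0,1]$, consider the path

$$S_i^\beta(s)=s-(1-\beta)\min(s,1/\lambda_i),\qquad s\ge0 .$$

Primes denote derivatives in $s$, and dots denote derivatives in $\beta$. Along these paths,

$$c_i\le\min(\lambda_i,1/s),\qquad0\le S_i'\le1,\qquad\dot S_i=\min(s,1/\lambda_i).\tag{21}$$

Define

$$\mathcal E(\beta)=\int_0^\infty\sum_ic_i\Delta_iS_i'\,ds .$$

This is continuous on $[0,1]$ by dominated convergence, and $\mathcal E(1)=\eta^2\operatorname{tr}\Sigma$ by (19).

Let $a_{ij}=\mathbb E(P_{ij}-c_i\mathbf 1_{i=j})^2$, which is symmetric and nonnegative. By (10),

$$\partial_{S_j}\Delta_i=a_{ij}-2c_i\Delta_i\mathbf 1_{i=j}.$$

For $\beta>0$, the path lies in the open orthant when $s>0$, and $\sum_i\Delta_i$ vanishes at both ends. Integrating its derivative along the path gives

$$\int_0^\infty\sum_{i,j}a_{ij}S_j'\,ds=2\mathcal E(\beta).\tag{22}$$

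The chain rule gives

$$\partial_\beta\sum_ic_i\Delta_iS_i'-\partial_s\sum_ic_i\Delta_i\dot S_i=\sum_{i\ne j}c_ia_{ij}\big(\dot S_jS_i'-\dot S_iS_j'\big)\le\sum_{i,j}a_{ij}S_i',$$

where the last step uses $c_i\dot S_j\le1$. By (21), $\sum_ic_i\Delta_i\dot S_i$ tends to zero as $s\to0$ and as $s\to\infty$, uniformly in $\beta$. Integrating in $s$ and $\beta$, and using (22), we find

$$\mathcal E(\beta_2)-\mathcal E(\beta_1)\le2\int_{\beta_1}^{\beta_2}\mathcal E(\beta)\,d\beta,\qquad0<\beta_1<\beta_2\le1 .$$

By Grönwall's inequality and continuity, $\mathcal E(1)\le e^2\mathcal E(0)$.

**Step 4: the deformed schedule is controlled by $W_2$.** Let

$$\Phi(S)=\tfrac12\sum_i\log(1+\lambda_iS_i)-I(X;Y).$$

This is the relative entropy of $Y$ with respect to the Gaussian of the same mean and covariance. By (10), $\partial_{S_i}\Phi=\Delta_i/2\ge0$.

On the path $S_i^0(s)=(s-1/\lambda_i)_+$, we have $c_i=1/s$ whenever $S_i'\ne0$. Also $\Phi(S^0(s))$ vanishes for small $s$ and grows at most logarithmically. Integration by parts and the substitution $s=1/(2r)$ give

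$$\mathcal E(0)=2\int_0^\infty\frac{\Phi(S^0(s))}{s^2}\,ds=4\int_0^\infty\Phi\big(S^0(1/2r)\big)\,dr .$$

Start the diffusion of (11) from $\mu$, with $U(x)=\frac12x^\top\Sigma^{-1}x$, and let $\nu=\mathcal N(0,\Sigma)$. At time $r$, its state is a rescaled observation $Y$ with

$$S_i=\frac1{\lambda_i(e^{2r/\lambda_i}-1)}\ge\Big(\frac1{2r}-\frac1{\lambda_i}\Big)_+ .$$

Monotonicity of $\Phi$ gives $\Phi(S^0(1/2r))\le\mathrm{KL}(\rho_r\|\nu)$. By (11), $\int_0^\infty\mathrm{KL}(\rho_r\|\nu)\,dr\le\frac12W_2^2(\mu,\nu)$. Hence $\mathcal E(0)\le2W_2^2(\mu,\nu)$, and Step 3 yields

$$\eta^2\le2e^2w^2\le16w^2.\qquad\blacksquare$$
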